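# Which Posterior Means Can Be Learned? Identification and Minimax Exponents in Linear Factor Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Factor models are often estimated in order to predict a latent factor from observables. This paper determines how well that can be done when the loadings are known and the factors are independent and centered, with unknown distributions, some of which may be known to coincide. Each such problem has a rational index $\kappa\in[0,1]$, given by finitely many linear programs. The conditional mean is identified for all factor distributions if and only if $\kappa>0$. Under exponential-type tails and bounded densities, its integrals over rectangles have minimax rate $n^{-\kappa/2}$ up to logarithms, unless they are known a priori. For Gaussian mixture factors with such tails, a closed-form estimator and a quasi-Bayes posterior recover the conditional mean itself at this rate, after truncation. In the permanent–transitory earnings model with at least four growth rates, the minimax rate for the latest permanent shock given the whole history is $n^{-1/4}$, up to logarithms, if shocks are stationary. It is at best logarithmic if their distributions vary freely over time.

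## 1 Introduction

Many questions put to a latent variable model concern individuals. How much of a worker's wage change is permanent? How steep is her earnings profile? The answer is the conditional mean of a latent factor given observables. The latent distributions that determine it can often be recovered only at logarithmic rates. With known Gaussian noise this does no harm, because Tweedie's formula expresses the conditional mean through the density of the data. In most economic applications, however, no factor has a known distribution.

Kankanala (2023) develops quasi-Bayes estimators for such models and uses them to split wage changes into permanent and transitory parts. He suggests that conditional means given observables usually converge much faster than the latent distributions. His theorems do not cover these functionals, so it remains to say when the suggestion is right and what the rate is.

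This paper answers both questions for every linear model with known loadings and independent scalar factors. The answer is a single number $\kappa$. It depends on the loadings, on which factors share a distribution, on the conditioning variables and on the target.

We prove three general results.

1. The conditional mean is identified, with no condition on characteristic functions, exactly when $\kappa>0$. It then has an explicit Tweedie-type formula.
2. With exponential-type tails and bounded densities, the minimax rate for its integrals over rectangles is $n^{-\kappa/2}$ up to logarithms. The lower bounds require the class to have a large enough radius and the estimand to vary over it.
3. For Gaussian mixtures with such tails, the conditional mean itself can be estimated at this rate, also by quasi-Bayes. No larger exponent holds across these classes.

Every rational number in $[0,1]$ occurs as an index, and intermediate values arise in standard models. Kankanala's wage mobility functional has $\kappa=1$, which confirms his suggestion in that case. Conditioning on one adjacent year as well gives $\kappa=0$. With stationary shocks and at least four growth rates, filtering the latest permanent shock has $\kappa=1/2$. For individual trends with identically distributed errors, the index is $0$ with three periods, $3/4$ with four and $1$ with five.

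The reason is as follows. The Fourier transform of the conditional mean involves the logarithmic derivatives of the factor characteristic functions at certain frequencies. The data reveal linear combinations of these derivatives wherever the same frequencies can be rearranged among factors with a common law. A rearrangement may use one frequency several times, and then its signal is weak. The index measures how weak the best sufficient collection of rearrangements can be. Our lower bound shows that, in the worst case, nothing else in the data helps.

Section 2 defines the index and the estimators, and Section 3 states the general results. Section 4 treats earnings dynamics and Section 5 other models. Section 6 concludes. All proofs are in the Appendix.

### 1.1 Related Literature

Identification of the factor distributions goes back to Kotlarski (1967) and Székely and Rao (2000). Bonhomme and Robin (2010) estimate them by differentiating the log characteristic function, and our formula starts from the same operation. Evdokimov and White (2012) and Capitao-Miniconi, Gassiat and Lehéricy (2024) allow characteristic functions to vanish. It is classical that gaps in their supports can destroy identification of the distributions. Closest to our question, Arellano and Bonhomme (2023) estimate conditional means in general factor models. They prove consistency under nonvanishing characteristic functions.

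For a known noise law, Tweedie-type formulas are given by Robbins (1956), Raphan and Simoncelli (2011) and Torres (2026). Rates are given by Jiang and Zhang (2009) and Vashistha, Sarkar and Farahi (2026). For unknown noise, one can regress a held-out measurement on the others (Krutchkoff, 1967; Ignatiadis et al., 2023). That device is the simplest case of our formula, in which no rearrangement is needed. We know of no earlier necessary and sufficient condition for identification, or minimax exponent, for conditional means in general factor models.

Several tools are borrowed. We threshold empirical denominators as in Neumann (1997), and use oscillating perturbations as in Fan (1991), with the band-limited functions of Ingham (1934). The weak contraction step follows Kankanala (2023), with the moment matching of Ghosal and van der Vaart (2001).

### 1.2 Notation

We write $\mathrm i$ for the imaginary unit, $A_k$ for column $k$ of $A$, and $\|V\|_q=(\mathbb E|V|^q)^{1/q}$. The cube $[-T,T]^m$ is $\mathbb B(T)$, with $L^2$ norm $\|\cdot\|_{\mathbb B(T)}$. The truncation of $x$ to $[-U,U]$ is $[x]_U$. Constants $c,C,\lambda>0$ may change from line to line and depend only on the model and the class of distributions. We write $x_n\lesssim_{\log}y_n$ if $x_n\le(\log n)^\lambda y_n$ for large $n$.

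## 2 Models and Procedures

### 2.1 Framework

We observe $n$ independent copies $\mathcal D_n$ of
$$Y=AX\in\mathbb R^L,$$
where $A$ is a known $L\times K$ matrix of rank $L$. The factors $X_1,\dots,X_K$ are independent with mean zero. Factor $k$ has a known *type* $\tau(k)\in\{1,\dots,J\}$, and factors of type $j$ have law $F_j$ and characteristic function $\varphi_j$. The unknown parameter is $F=(F_1,\dots,F_J)$. Types express restrictions such as stationarity.

Let $Z=SY\in\mathbb R^d$, where $S$ is known and has rank $d\ge1$, and put $B=SA$. For a given $b\in\mathbb R^K$, the estimands are
$$\gamma_F(z)=\mathbb E[b'X\mid Z=z],\qquad \Gamma_F(Q)=\mathbb E\big[b'X\,1\{Z\in Q\}\big],$$
where $Q$ ranges over rectangles with sides parallel to the axes. Dividing $\Gamma_F(Q)$ by $\mathbb P(Z\in Q)$ gives the mean of $b'X$ within a bin. We call $(A,\tau,S,b)$ the *design*. Define
$$\psi(s)=\mathbb E[e^{\mathrm is'Y}],\qquad \Psi(s)=\mathbb E[Ye^{\mathrm is'Y}],\qquad \theta(t)=\mathbb E[b'Xe^{\mathrm it'Z}].$$
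The first two are moments of the data. The third is the Fourier transform of $\gamma_F\,d\mathbb P_Z$.

### 2.2 The Index

Among the factors with $B_k\ne0$, put $k$ and $l$ in the same *group* if $\tau(k)=\tau(l)$ and $B_k=\pm B_l$. Number the groups $r=1,\dots,R$. Group $r$ has a type $\tau_r$ and a representative column $\beta_r$. Let $\boldsymbol\beta$ be the $R\times d$ matrix with rows $\beta_r'$.

**Definition 1 (Patterns).** An *assignment* is a matrix $D\in\{0,\pm1\}^{K\times R}$ with at most one nonzero entry per row, such that $D_{kr}\ne0$ only if $\tau(k)=\tau_r$. It is a *pattern* if $D\boldsymbol\beta=A'V_D$ for some $L\times d$ matrix $V_D$.

Thus, at the point $s=V_Dt$, each factor in $\psi(s)$ is evaluated at zero or at a frequency $\pm\beta_r't$ of its own type. The *base pattern* $D_0$ gives each factor its own signed group, so that $D_0\boldsymbol\beta=B'$ and $V_{D_0}=S'$.

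For $\mu\in\mathbb C^R$, let $D[\mu]\in\mathbb C^K$ have entry $k$ equal to $\mu_r$ if $D_{kr}=1$, to $\bar\mu_r$ if $D_{kr}=-1$, and to $0$ if row $k$ is zero. A family $\mathcal E$ of patterns is *sufficient* if it contains $D_0$ and
$$AD[\mu]=0\ \text{ for all }D\in\mathcal E\quad\Longrightarrow\quad b'D_0[\mu]=0 .$$
These maps are real-linear in $\mu$. For each sufficient family we can therefore fix a real-linear map $\Lambda_{\mathcal E}$ with
$$b'D_0[\mu]=\Lambda_{\mathcal E}\big((AD[\mu])_{D\in\mathcal E}\big)\qquad\text{for all }\mu.\tag{1}$$

**Definition 2 (Index).** For weights $w\in[0,\infty)^R$, the *cost* of $D$ is $w(D)=\sum_{k,r}|D_{kr}|w_r$. Set $\kappa=0$ if no family is sufficient. Otherwise set
$$\frac1\kappa=\max_{w:\,w(D_0)=1}\ \ \min_{\mathcal E\text{ sufficient}}\ \ \max_{D\in\mathcal E}\ w(D).\tag{2}$$

The weights in (2) range over a compact set on which $w(D)\le K$, so a positive index lies in $[1/K,1]$. Selecting one pattern from each sufficient family, in all possible ways, writes (2) as the largest of finitely many linear programs with integer coefficients. Hence $\kappa$ is rational.

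### 2.3 Procedures

Suppose $\kappa>0$. Given approximations $(\tilde\psi,\tilde\Psi)$ to $(\psi,\Psi)$, let
$$\tilde\rho(t)=\max_{\mathcal E\text{ sufficient}}\ \min_{D\in\mathcal E}|\tilde\psi(V_Dt)|,$$
and let $\mathcal E_t$ be the first maximizer in a fixed ordering. Define
$$\Theta_\delta[\tilde\psi,\tilde\Psi](t)=\tilde\psi(S't)\,\Lambda_{\mathcal E_t}\bigg(\Big(\frac{\tilde\Psi(V_Dt)}{\tilde\psi(V_Dt)}\Big)_{D\in\mathcal E_t}\bigg)\quad\text{if }\tilde\rho(t)\ge2\delta,$$
and $\Theta_\delta=0$ otherwise. At each frequency, this uses the family with the strongest signal.

**Closed form.** Let $\hat\psi,\hat\Psi$ be the sample moments, $\delta_n=n^{-1/2}\log n$ and $\hat\theta=\Theta_{\delta_n}[\hat\psi,\hat\Psi]$. Put
$$\hat m_T(z)=(2\pi)^{-d}\,\mathrm{Re}\int_{\mathbb B(T)}e^{-\mathrm it'z}\hat\theta(t)\,dt,$$
and define $\hat p_T$ in the same way from $\hat\psi(S't)$. Let $U=(\log n)^{1+1/\chi}$, where $\chi$ is the tail exponent in Assumption 1 below. The estimators are
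$$\hat\Gamma(Q)=\int_{Q\cap\mathbb B(U)}\hat m_n(z)\,dz,\qquad \hat\gamma=\big[\hat m_{\log n}/\hat p_{\log n}\big]_U .$$
A ratio with a nonpositive denominator is read as zero.

**Quasi-Bayes.** Independently across types, draw $P_j$ from a Dirichlet process with a fixed Gaussian base measure and fixed concentration. Independently, draw $\sigma_j$ uniformly from $[1/\log n,1]$. Let $F_j$ be $N(0,\sigma_j^2)\star P_j$, shifted to have mean zero. With this prior $\nu$ and $T_n=(\log n)^2$, the quasi-posterior is
$$d\nu(F\mid\mathcal D_n)\propto\exp\Big(-\frac n2\|\hat\psi-\psi_F\|^2_{\mathbb B(T_n)}\Big)\,d\nu(F).\tag{3}$$
This is Kankanala's construction for the restriction $\psi(s)=\prod_k\varphi_{\tau(k)}(A_k's)$. It requires no computation of patterns.

## 3 Theory

### 3.1 Assumptions

Fix $\chi\in(0,2]$, $M>0$ and $\sigma\in(0,1]$.

**Assumption 1 (Tails).** $\|X_k\|_q\le Mq^{1/\chi}$ for all $k$ and all $q\ge1$.

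**Assumption 2 (Bounded Densities).** Each $F_j$ has a density bounded by $M$.

**Assumption 3 (Gaussian Mixtures).** Each $F_j$ equals $N(0,\sigma^2)\star P_j$ for some distribution $P_j$.

Let $\mathcal F_b$ be the class defined by Assumptions 1 and 2, and $\mathcal F_\sigma$ the class defined by Assumptions 1 and 3. Neither class restricts the zeros of the $\varphi_j$, and $F$ itself need not be identified. The corresponding losses are
$$\mathcal L_b(\tilde\Gamma,F)=\sup_Q|\tilde\Gamma(Q)-\Gamma_F(Q)|,\qquad \mathcal L_1(\tilde\gamma,F)=\int|\tilde\gamma-\gamma_F|\,d\mathbb P_Z,$$
where $\mathbb P_Z$ is the law of $Z$ under $F$.

### 3.2 Identification and Rates

**Theorem 1 (Identification).**

(a) If $\kappa>0$, the law of $Y$ determines $\gamma_F$, up to $\mathbb P_Z$-null sets, among all $F$ with integrable, centered factors. For every sufficient family $\mathcal E$,
$$\theta(t)=\psi(S't)\,\Lambda_{\mathcal E}\bigg(\Big(\frac{\Psi(V_Dt)}{\psi(V_Dt)}\Big)_{D\in\mathcal E}\bigg)\qquad\text{whenever }\psi(S't)\ne0,\tag{4}$$
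and $\theta(t)=0$ for almost every other $t$.

(b) If $\kappa=0$, $\chi<1$ and $M$ is large enough, two elements of $\mathcal F_\sigma$ give the same law of $Y$ and different conditional means.

**Theorem 2 (Upper Bounds).** Suppose $\kappa>0$. For all large $n$ and every $F$ in the stated class, the following hold with probability at least $1-1/n$.

(a) On $\mathcal F_b$: $\ \mathcal L_b(\hat\Gamma,F)\le n^{-\kappa/2}(\log n)^\lambda$.

(b) On $\mathcal F_\sigma$: $\ \mathcal L_1(\hat\gamma,F)\le n^{-\kappa/2}(\log n)^\lambda$.

Call $r_n$ a *lower bound* on a class if, for all large $n$, every estimator has loss at least $r_n$ with probability at least $1/4$ under some member of the class.

**Theorem 3 (Lower Bounds).** Suppose $0\le\kappa<1$ and $M$ is large enough.

(a) On $\mathcal F_b$, $\ n^{-\kappa/2}(\log n)^{-\lambda}$ is a lower bound for $\mathcal L_b$.

(b) If $\chi<1$, then $cn^{-\kappa/2}$ is a lower bound for $\mathcal L_1$ on $\mathcal F_\sigma$.

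(c) For every $\chi\le2$ and $\xi>0$, $\ n^{-\kappa/2-\xi}$ is a lower bound for $\mathcal L_1$ on $\mathcal F_\sigma$ for all small enough fixed $\sigma$.

Parts (a) and (c) remain true if one also imposes $|\varphi_j(u)|\ge e^{-u^2}/2$ for all $j$ and $u$.

If instead $\kappa=1$, then $cn^{-1/2}$ is a lower bound for $\mathcal L_b$ on $\mathcal F_b$ and for $\mathcal L_1$ on $\mathcal F_\sigma$, provided the estimand is not constant over the class.

**Remark 1 (Nonvanishing Characteristic Functions).** The slow rates persist under Gaussian lower bounds on characteristic functions, of the kind assumed by Kankanala (2023). For Gaussian mixtures he obtains rates $n^{-V}$ for latent densities, with $V$ depending on the mixture scale. By Theorems 2(b) and 3(c), the best scale-free exponent for a conditional mean is exactly $\kappa/2$.

### 3.3 Contraction

**Theorem 4 (Quasi-Bayes Contraction).** Suppose $\kappa>0$ and the data are generated by $F^0\in\mathcal F_\sigma$. For all large $n$, with probability at least $1-1/n$, the quasi-posterior (3) satisfies
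$$\nu\Big(F:\ \mathcal L_1\big([\gamma_F]_U,F^0\big)>n^{-\kappa/2}(\log n)^\lambda\ \Big|\ \mathcal D_n\Big)\le\frac1n .$$

The quasi-posterior does not depend on $S$, $b$, $M$ or $\sigma$. A single fit therefore attains the exponent $\kappa/2$ for each target and each choice of conditioning variables.

## 4 Application: Earnings Dynamics

Wage growth is the sum of a permanent shock and the change in a transitory shock:
$$Y_j=\epsilon_j+\eta_j-\eta_{j-1},\qquad j=1,\dots,L.$$
In the *nonstationary* model of Kankanala (2023), $\eta_0=\eta_L=0$ and every other shock has its own law. In the *stationary* model, $\epsilon_1,\dots,\epsilon_L$ share one law and $\eta_0,\dots,\eta_L$ share another.

**Theorem 5 (Earnings Dynamics).** For the target $\epsilon_j$, the index is as follows. The last column is the minimax rate for $\mathcal L_b$ on $\mathcal F_b$, for large $M$ and up to logarithms.

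| Model | Conditioning variables | $\kappa$ | Rate |
|---|---|---|---|
| Nonstationary | $Y_j$ alone | $1$ | $n^{-1/2}$ |
| Nonstationary | any set of periods containing $j$ and a neighbor of $j$ | $0$ | at best logarithmic |
| Stationary, $L\ge4$ | all periods, $j\ne(L+1)/2$ | $1/2$ | $n^{-1/4}$ |
| Stationary, $L\ge4$ | all periods, $j=(L+1)/2$ | $1$ | $n^{-1/2}$ |

The first row is the wage mobility functional. There (4) reduces to regressing cumulative wage growth on $Y_j$, as in the moment condition of Meghir and Pistaferri (2004). The second row shows that this does not extend to two consecutive years, although all shock distributions are identified when their characteristic functions do not vanish. In the stationary model the useful rearrangements run through part of the history and then retrace it. They use frequencies twice, which halves the exponent.

## 5 Results for Other Models

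**Theorem 6 (Other Designs).**

(a) *Unrestricted factors.* If all types are distinct, then $\kappa\in\{0,1\}$. If also $Z=Y$ and $A$ has no zero column, then $\kappa=0$ unless $b$ lies in the row space of $A$.

(b) *Heterogeneous trends.* Let $Y_j=\alpha_0+j\alpha_1+\epsilon_j$ for $j=1,\dots,L$. The errors share a law, and the independent coefficients $\alpha_0,\alpha_1$ have their own laws. For $\mathbb E[\alpha_1\mid Y]$, the index is $0$ if $L=3$, $3/4$ if $L=4$, and $1$ if $L\ge5$.

(c) *Auxiliary samples.* Let $Y_1=X_0+\epsilon_1+\dots+\epsilon_p$ and $Y_2=\epsilon_{p+1}+\dots+\epsilon_{p+q}$, with $p,q\ge1$. The errors share a law and $X_0$ has its own. For $\mathbb E[X_0\mid Y_1]$, the index is $\min(1,p/q)$.

By (a), when the factor laws are unrelated, no conditional mean given all the observables has a polynomial minimax rate on $\mathcal F_b$, unless the target is itself observed. This covers repeated measurements with different error laws, however many measurements there are. By (a) and (c), every rational number in $[0,1]$ is an index. The case $p=q=1$ is classical measurement error with an auxiliary sample of errors.

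## 6 Conclusion

In linear factor models, one combinatorial index decides whether a conditional mean is identified and how fast it can be learned in the worst case. Equal-distribution restrictions such as stationarity are often unnecessary for identifying the latent distributions, yet they can decide whether prediction is possible at a polynomial rate.

We have not optimized the logarithmic factors. Particular distributions may allow faster rates, and for $\kappa<1$ we have not found the exact exponent on a single class $\mathcal F_\sigma$ with $\chi\ge1$. Unknown loadings, dependent factors and the coverage of credible sets are not treated.

## Appendix: Proofs

Throughout, $n$ is large and $N=\lceil4\log n\rceil$. When $Z$ has a density we call it $p$ and put $m=\gamma_Fp$. The Fourier transform of a function $g$ is $g^\wedge(u)=\int e^{\mathrm iux}g(x)\,dx$.

We use three elementary facts. By independence,
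$$\theta(t)=-\mathrm i\sum_kb_k\,\varphi_{\tau(k)}'(B_k't)\prod_{l\ne k}\varphi_{\tau(l)}(B_l't),\tag{5}$$
where terms with $B_k=0$ vanish because the factors are centered. Under Assumption 1, Markov's inequality with the $N$th moment and Jensen's inequality give
$$\mathbb P\big(Z\notin\mathbb B(U)\big)\le n^{-4},\qquad\mathbb P\big(|\gamma_F(Z)|>U\big)\le n^{-4}.\tag{6}$$
Finally, suppose Assumption 3 holds and $\|X_k\|_1\le\ell$ for all $k$. Since $A$ and $B$ have full row rank,
$$|\psi(s)|\le e^{-c\sigma^2|s|^2},\qquad|\theta(t)|\le C(\ell+|t|)e^{-c\sigma^2|t|^2},\tag{7}$$
with $c$ and $C$ depending only on the design.

**Lemma 1.** Suppose $\psi(S't)\neq0$, and put $h_r=-\mathrm i(\varphi_{\tau_r}'/\varphi_{\tau_r})(\beta_r't)$. For every pattern $D$ we have $\psi(V_Dt)\ne0$ and
$$\Psi(V_Dt)=\psi(V_Dt)\,AD[h],\qquad\theta(t)=\psi(S't)\,b'D_0[h].$$
If $\kappa>0$, then $|\psi(S't)|\le\rho(t)^\kappa$ for all $t$, where $\rho(t)=\max_{\mathcal E}\min_{D\in\mathcal E}|\psi(V_Dt)|$ and $\mathcal E$ ranges over sufficient families.

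*Proof.* Every group contributes a factor to $\psi(S't)$, so the weights $w_r=-\log|\varphi_{\tau_r}(\beta_r't)|$ are finite. Since $A'V_Dt=D\boldsymbol\beta t$, we have $|\psi(V_Dt)|=e^{-w(D)}$. The function $-\mathrm i\varphi_j'/\varphi_j$ vanishes at zero and takes conjugate values at $\pm u$. This gives both identities. By (2) and homogeneity, $-\log\rho(t)\le w(D_0)/\kappa$, which is the last claim. That claim is trivial when $\psi(S't)=0$. ∎

For $\delta\in[1/n,1/2]$, define
$$H_F(t)=1+\sum_r\frac{|\varphi_{\tau_r}'(\beta_r't)|}{|\varphi_{\tau_r}(\beta_r't)|\vee\delta}.$$

**Lemma 2.** If $\|X_k\|_N\le\ell$ for all $k$, with $\ell\ge\log n$, then the integral of $H_F$ over any unit cube is at most $C\ell^3$.

*Proof.* By Fubini's theorem it suffices to integrate $|\varphi'|/(|\varphi|\vee\delta)$ over a unit interval, for $\varphi=\varphi_{\tau_r}$. Split the interval into $\lceil e\ell\rceil$ equal pieces. On each piece, the Taylor polynomial $\pi$ of degree $N-1$ satisfies
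$$|\varphi-\pi|\le e^{-N}\le\delta/2,\qquad|\varphi'-\pi'|\le\ell e^{1-N}\le\ell\delta.$$
The integrand is therefore at most
$$\ell+2\sum_{f\in\{\mathrm{Re}\,\pi,\ \mathrm{Im}\,\pi\}}\frac{|f'|}{|f|\vee\delta}.$$
Each $f$ takes values in $[-2,2]$ and has at most $N$ intervals of monotonicity. Its term thus integrates to at most $N\int_{-2}^2(|y|\vee\delta)^{-1}dy\le C\ell^2$. Sum over the pieces. ∎

**Lemma 3.** Let $\kappa>0$. If $|\tilde\psi-\psi|\le\delta$ and $|\tilde\Psi-\Psi|\le\delta$ at $V_Dt$ for every pattern $D$, then
$$\big|\Theta_\delta[\tilde\psi,\tilde\Psi](t)-\theta(t)\big|\le C\delta^\kappa H_F(t).$$

*Proof.* Note that $|\tilde\rho-\rho|\le\delta$. Suppose first that $\tilde\rho<2\delta$. Then $\Theta_\delta=0$, and $|\psi(S't)|\le(3\delta)^\kappa$ by Lemma 1. By (5), $|\theta(t)|\le C(|\psi(S't)|\vee\delta)H_F(t)$, which gives the claim.

Now suppose $\tilde\rho\ge2\delta$. Since $D_0\in\mathcal E_t$, we have $|\psi(S't)|\ge\delta$. Hence $|\varphi_{\tau_r}(\beta_r't)|\ge\delta$ for all $r$, and $|h|\le H_F(t)$. At each point $V_Dt$ with $D\in\mathcal E_t$,
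$$\Big|\frac{\tilde\Psi}{\tilde\psi}-\frac\Psi\psi\Big|=\frac{|\tilde\Psi-\Psi-(\tilde\psi-\psi)AD[h]|}{|\tilde\psi|}\le\frac{C\delta H_F(t)}{\tilde\rho}.$$
Also $|\tilde\psi(S't)|\le2|\psi(S't)|\le2(2\tilde\rho)^\kappa$. By (1) and Lemma 1, the error is at most $C\delta\tilde\rho^{\,\kappa-1}H_F(t)+C\delta H_F(t)$. The claim follows because $\kappa\le1$ and $\tilde\rho\ge\delta$. ∎

**Lemma 4.** Under Assumption 1, with probability at least $1-1/n$, both $|\hat\psi-\psi|$ and $|\hat\Psi-\Psi|$ are at most $\delta_n$ on $\mathbb B(n^2)$.

*Proof.* Multiply each summand by the indicator that its observation has norm at most $n^{1/4}$. This changes the sample averages with probability $O(n^{-2})$, and their expectations by $O(n^{-2})$. The new summands are bounded by $n^{1/4}$, have bounded variance, and are $\sqrt n$-Lipschitz in $s$. At a fixed $s$, Bernstein's inequality bounds the probability of a deviation $\delta_n/2$ by $Ce^{-c(\log n)^2}$. Take a union bound over a grid of mesh $n^{-2}$. ∎

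**Lemma 5.** For $F\in\mathcal F_\sigma$ and real functions $\tilde m,\tilde p$,
$$\mathcal L_1\big([\tilde m/\tilde p]_U,F\big)\le CU^{d+1}\big(\|\tilde m-m\|_\infty+\|\tilde p-p\|_\infty\big)+1/n .$$

*Proof.* Suppose $|\gamma_F(z)|\le U$. If $\tilde p\ge p/2$, then
$$\big|[\tilde m/\tilde p]_U-\gamma_F\big|\,p\le2|\tilde m-m|+2U|\tilde p-p|.$$
Otherwise the left side is at most $2Up\le4U|\tilde p-p|$. Integrate over such $z$ in $\mathbb B(U)$. By (6) and Cauchy–Schwarz, all other $z$ contribute at most $1/n$. ∎

**Lemma 6.** Suppose $\kappa<1$ and $M$ is large enough. In each case below there are $F^0,F^1$ and $t^*$, with $|t^*|\le C\sqrt{\log n}$, such that the densities $q^0,q^1$ of $Y$ satisfy
$$|q^1-q^0|\le q^0/(4\sqrt n),\tag{8}$$
and $\Delta=|\theta_{F^1}(t^*)-\theta_{F^0}(t^*)|$ has the stated size.

(i) Let $\chi<1$. Then $F^0,F^1\in\mathcal F_\sigma$ and $\Delta\ge cn^{-\kappa/2}$. If $\kappa=0$, then $q^0=q^1$.

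(ii) Let $\chi\le2$ and $0\le\sigma^2\le1/2$. Then $F^0,F^1$ lie in $\mathcal F_b$, and in $\mathcal F_\sigma$ if $\sigma>0$. They satisfy $|\varphi_j(u)|\ge e^{-u^2}/2$. Moreover $\Delta\ge cn^{-\kappa/2-C_0\sigma^2}/\log n$, where $C_0$ depends only on the design.

*Proof.* **Step 1: weights and a direction.** There are $w\ge0$ and $\mu\in\mathbb C^R$ such that
$$w(D_0)=\kappa,\qquad b'D_0[\mu]\ne0,\qquad AD[\mu]=0\ \text{ for every pattern with }w(D)<1.\tag{9}$$
If $\kappa=0$, take $w=0$ and use that the family of all patterns is not sufficient. Otherwise let $w$ be $\kappa$ times a maximizer in (2). Every sufficient family then contains a pattern of cost at least one. The patterns of cost below one include $D_0$ and so fail the implication that defines sufficiency. This yields $\mu$. We may rescale $\mu$ by any positive number.

**Step 2: the perturbation.** Choose $t^\circ\in\mathbb R^d$ with two properties. For every assignment $D$ that is not a pattern, $D\boldsymbol\beta t^\circ$ lies outside the row space of $A$. For every type $j$, the numbers $0$ and $\pm\beta_r't^\circ$ with $\tau_r=j$ are distinct. These requirements exclude only finitely many proper subspaces.

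Put $t^*=Tt^\circ$ and $\omega=\boldsymbol\beta t^*$. Within each type, the points $0,\pm\omega_r$ are then at least $cT$ apart. If $D$ is not a pattern, $D\omega$ is at distance at least $cT$ from the row space.

Below we choose even densities $g_0,g_1$, with $g_1$ entire and $|g_1(x-z)|\le Cg_0(x)$ for real $x$ and complex $|z|\le1$. For $|\mu|\le1$ and amplitudes $0<a_r\le a_0n^{-w_r/2}$, define
$$f_j^\mu(x)=g_0(x)+2\,\mathrm{Re}\sum_{r:\tau_r=j}a_r\,g_1(x-\mu_r)\,e^{-\mathrm i\omega_rx}.$$
For a small constant $a_0$ we have $|f_j^\mu-g_0|\le g_0/4$. Shifting the contour of integration, the Fourier transform of $f_j^\mu$ is
$$g_0^\wedge(u)+\sum_{r:\tau_r=j}a_r\Big\{g_1^\wedge(u-\omega_r)e^{\mathrm i\mu_r(u-\omega_r)}+g_1^\wedge(u+\omega_r)e^{\mathrm i\bar\mu_r(u+\omega_r)}\Big\}.\tag{10}$$
We call the terms in the sum *bumps*, with centers $\pm\omega_r$. We will build $F^1$ from $f^\mu$ and $F^0$ from $f^0$.

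Expanding the product gives a sum over all assignments:
$$\prod_kf^\mu_{\tau(k)}(x_k)=\sum_Da^DG_D^\mu(x),\qquad G_D^\mu(x)=e^{-\mathrm i(D\omega)'x}\prod_kg_{D,k}\big(x_k-D[\mu]_k\big).$$
Here $a^D=\prod_{k,r}a_r^{|D_{kr}|}$, and $g_{D,k}$ is $g_0$ if row $k$ of $D$ is zero and $g_1$ otherwise. Let $q_D^\mu$ be the image of the complex density $G^\mu_D$ under $x\mapsto Ax$. Its Fourier transform at $s$ is
$$\exp\big(\mathrm iD[\mu]'(A's-D\omega)\big)\prod_kg^\wedge_{D,k}\big((A's-D\omega)_k\big).\tag{11}$$
Let $\bar q$ be the image of $\prod_kg_0(x_k)$.

If $D$ is a pattern with $w(D)<1$, then $A's-D\omega=A'(s-V_Dt^*)$. By (9), the exponent in (11) vanishes, so $q_D^\mu=q_D^0$.

If $w(D)\ge1$, then $a^D\le a_0n^{-1/2}$, while $|q_D^\mu|$ and $|q_D^0|$ are at most $C\bar q$.

Thus the patterns contribute at most $Ca_0n^{-1/2}\bar q$ to the difference of the two densities of $Y$. Both densities are at least $2^{-K}\bar q$. For small $a_0$, (8) will follow once the other assignments are controlled.

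**Step 3: case (i).** Fix $v$ with $1<v<1/\chi$, write $\operatorname{sinc}z=\sin z/z$, and set
$$g_1(x)\propto\prod_{l\ge1}\operatorname{sinc}^2(xl^{-v}),\qquad g_0\propto g_1\star e^{-|\cdot|^\chi}.$$
Both Fourier transforms have compact support, because $\sum l^{-v}<\infty$. The inequality $|\operatorname{sinc}z|\le e^{|\mathrm{Im}z|}\min(1,1/|z|)$ gives $|g_1(z)|\le Ce^{-c|z|^{1/v}}$ for $|\mathrm{Im}\,z|\le1$. Subadditivity of $|x|^\chi$ then shows that $g_0(x)e^{|x|^\chi}$ is bounded above and away from zero. So $g_0,g_1$ meet the requirements of Step 2.

Take $|\mu|=1$, $a_r=a_0n^{-w_r/2}$, and $T$ a large constant. The terms of (10) have disjoint supports, so $f_j^\mu$ has mass one and mean zero. If $D$ is not a pattern, (11) vanishes identically. This proves (8). If $\kappa=0$, all patterns have cost zero, so the two densities of $Y$ coincide.

Now convolve every factor with $N(0,\sigma^2)$. This preserves both conclusions and gives members of $\mathcal F_\sigma$. Under both, $\psi(S't^*)=a^{D_0}e^{-\sigma^2|B't^*|^2/2}$, and the two vectors $h$ of Lemma 1 differ by $\mu$. Therefore
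$$\Delta=a^{D_0}e^{-\sigma^2|B't^*|^2/2}\,|b'D_0[\mu]|\ge cn^{-\kappa/2}.$$

**Step 4: case (ii).** Write $\phi_v$ for the $N(0,v)$ density, and let $g_0=\phi_2$ and $g_1=\phi_1$. For real $x,y$,
$$\phi_v(x-\mathrm iy)=\phi_v(x)\,e^{\mathrm ixy/v+y^2/(2v)},\tag{12}$$
so the requirements of Step 2 hold. Take
$$|\mu|=1/\log n,\qquad a_r=a_0n^{-w_r/2}e^{-2\sigma^2\omega_r^2},\qquad T=T_0\sqrt{\log n},$$
where $T_0$ is large and depends only on the design. Each term of (10) and its derivative is then $O(n^{-2})$ at the centers of the other terms.

In particular, $f_j^\mu$ has mass $1+O(n^{-2})$ and first moment $O(n^{-2})$. Add a correction $g_0(x)(e_j+e_j'\sin x)$, with $e_j,e_j'=O(n^{-2})$, to make these exactly one and zero. Do the same for $f_j^0$. The resulting densities lie between $g_0/2$ and $2g_0$, so they define members of $\mathcal F_b$. The corrections change the densities of $Y$ by $O(n^{-2})\bar q$.

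*The bound (8).* Suppose $D$ is not a pattern. By (12), $G_D^\mu(x)$ is a bounded constant times $e^{-\mathrm i\zeta'x}$ times the density of a Gaussian vector $W$, where $\zeta=D\omega-\mathrm{Im}\,D[\mu]$. The coordinates of $W$ are independent with variances $1$ or $2$, and its density is at most $C\prod_kg_0(x_k)$. Conditioning on $AW$ gives
$$|q_D^\mu|\le C\bar q\,\exp\big(-\tfrac12\mathrm{Var}(\zeta'W\mid AW)\big).$$
The conditional variance equals $\min_s\mathrm{Var}((\zeta-A's)'W)\ge cT^2$. Hence $|q_D^\mu|\le n^{-2}\bar q$, and likewise for $q^0_D$. This proves (8).

*The separation.* Under $F^1$ we have $\varphi_{\tau_r}(\omega_r)=a_r+O(n^{-2})$ and $-\mathrm i\varphi_{\tau_r}'(\omega_r)=a_r\mu_r+O(n^{-2})$. The same holds under $F^0$ with $\mu=0$. By (5), $\Delta=a^{D_0}|b'D_0[\mu]|+O(n^{-2})$. The error can be made $O(n^{-2})$ relative to the main term when $\sigma$ is small, because
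$$a^{D_0}|b'D_0[\mu]|\ge cn^{-\kappa/2-C_0\sigma^2}/\log n .$$
Precisely, this gives the stated bound on $\Delta$ whenever $C_0\sigma^2\le1$. We assert that bound only in this range, which contains every case used below.

*The mixture property.* Multiplying a bump by $e^{\sigma^2u^2/2}$ gives, with $y=u-\omega_r$,
$$a_re^{\sigma^2\omega_r^2/2}\exp\big(-(1-\sigma^2)y^2/2+\mathrm i(\mu_r-\mathrm i\sigma^2\omega_r)y\big).$$
By (12), its inverse transform has modulus at most $Ca_re^{2\sigma^2\omega_r^2}\phi_{2-\sigma^2}\le Ca_0\phi_{2-\sigma^2}$. The same operation turns $g_0$ into $\phi_{2-\sigma^2}$ and the correction into $O(n^{-2})\phi_{2-\sigma^2}$. For small $a_0$ the sum is a probability density, so Assumption 3 holds.

*The characteristic functions.* A type without bumps has $\varphi_j(u)=e^{-u^2}$. For the other types, by symmetry, take $u\ge0$. If $u\le(\log n)^{3/4}$, every bump has argument $o(1)$, and the transform of $g_0(x)\sin x$ is purely imaginary. Hence $\mathrm{Re}\,\varphi_j(u)\ge e^{-u^2}/2$.

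If $u>(\log n)^{3/4}$, a bump with center $y$ has modulus $a_r\exp(-(u-y)^2/2+O(u/\log n))$. The terms that are not bumps are $O(e^{-u^2/2})$. The bump with the largest center therefore exceeds every other term by a factor of at least $n^{-C}e^{cTu}\to\infty$. The bound follows in this range too. ∎

**Proof of Theorem 1.** Formula (4) follows from Lemma 1 and (1). The zeros of $\varphi_j$ at which $\varphi_j'\ne0$ are isolated, hence countable. For almost every $t$ with $\psi(S't)=0$, some factor therefore vanishes together with its derivative, and (5) gives $\theta(t)=0$. So the law of $Y$ determines the continuous function $\theta$, and with it the measure $\gamma_F\,d\mathbb P_Z$. Part (b) is Lemma 6(i). ∎

**Proof of Theorem 2.** Work on the event of Lemma 4. By Lemmas 2 and 3, uniformly over unit cubes $I\subset\mathbb B(n)$,
$$\int_I|\hat\theta-\theta|\lesssim_{\log}n^{-\kappa/2}.\tag{13}$$

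(a) By (6), replacing $Q$ by $Q\cap\mathbb B(U)$ changes $\Gamma_F(Q)$ by at most $1/n$. The indicator of that rectangle has Fourier transform bounded by $\Omega(t)=\prod_{l\le d}2\min(U,1/|t_l|)$. Since $B$ has $d$ linearly independent columns, $p$ is bounded, and so $\int m^2\le\|p\|_\infty\mathbb E(b'X)^2\le C$. Parseval's identity and Cauchy–Schwarz give
$$\mathcal L_b(\hat\Gamma,F)\le\int_{\mathbb B(n)}|\hat\theta-\theta|\,\Omega+C\Big(\int_{\mathbb B(n)^c}\Omega^2\Big)^{1/2}+\frac1n .$$
The middle term is at most $C(U^{d-1}/n)^{1/2}$. The suprema of $\Omega$ over the integer cubes of $\mathbb B(n)$ sum to at most $C(U+\log n)^d$. Now apply (13).

(b) By (7), the integrals of $|\theta(t)|$ and $|\psi(S't)|$ outside $\mathbb B(\log n)$ are at most $1/n$. Fourier inversion, Lemma 4 and (13) give
$$\|\hat m_{\log n}-m\|_\infty+\|\hat p_{\log n}-p\|_\infty\lesssim_{\log}n^{-\kappa/2}.$$
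Apply Lemma 5. ∎

**Proof of Theorem 3.** By (8), the $\chi^2$ divergence between the two laws of the sample is at most $e^{1/16}-1$. Their total variation distance is thus below $1/2$. If the two losses of any estimate sum to at least $2r_n$, it follows that $r_n$ is a lower bound.

(a) Use Lemma 6(ii) with $\sigma=0$. For $|z|\le U$,
$$e^{\mathrm itz}=e^{\mathrm itU}-\mathrm it\int_{-U}^U1\{z\le y\}\,e^{\mathrm ity}\,dy.$$
Apply this in each coordinate. It writes $e^{\mathrm it^{*\prime}z}1\{z\in\mathbb B(U)\}$ as a mixture of indicators of rectangles, with total variation at most $(1+2U|t^*|)^d$. With (6), this gives
$$\Delta\le(1+2U|t^*|)^d\sup_Q|\Gamma_{F^1}(Q)-\Gamma_{F^0}(Q)|+1/n .$$
The triangle inequality completes the proof.

(b), (c) The bound (8) passes to the densities $p^0,p^1$ of $Z$. For any function $\tilde\gamma$,
$$\Delta\le\int|\gamma_{F^1}p^1-\gamma_{F^0}p^0|\le\mathcal L_1(\tilde\gamma,F^1)+2\mathcal L_1(\tilde\gamma,F^0)+Cn^{-1/2}.$$
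For (b), use Lemma 6(i). For (c), use Lemma 6(ii) with $C_0\sigma^2<\min\{\xi,(1-\kappa)/2\}$.

Finally let $\kappa=1$. Both classes are convex. Take two members with different estimands, and let $F^\vartheta$ be their mixture, type by type, with weight $\vartheta$. At an interior point, the likelihood ratio between $\vartheta+\varepsilon$ and $\vartheta$ is $1+O(\varepsilon)$, so (8) holds with $\varepsilon=cn^{-1/2}$.

For some $Q$, $\Gamma_{F^\vartheta}(Q)$ is a nonconstant polynomial in $\vartheta$. On $\mathcal F_\sigma$, $\gamma_{F^\vartheta}(z)$ is a ratio of polynomials in $\vartheta$, with coefficients continuous in $z$ and a positive denominator. It is nonconstant for some $z$. In either case, choose an interior $\vartheta$ at which the derivative is nonzero. The two estimands are then at least $c\varepsilon$ apart in the relevant loss. ∎

**Proof of Theorem 4.** Work on the event of Lemma 4.

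**Step 1: the normalizing constant.** Let $\bar T=CT_n$ bound all $|A_k's|$ for $s\in\mathbb B(T_n)$. Fix a type. Its true mixing distribution is centered and satisfies the moment bound of Assumption 1, by Jensen's inequality. Truncating it at $\pm U$ therefore moves it by $O(n^{-2})$ in the Wasserstein distance $\mathbf W_1$.

Put $N_1=\lceil e^2\bar TU\rceil$. By Carathéodory's theorem, some $P^*$ with $N_1$ atoms in $[-U,U]$ matches the first $N_1-1$ moments of the truncated law. On $[-\bar T,\bar T]$ their characteristic functions differ by at most $2(\bar TU)^{N_1}/N_1!\le n^{-2}$.

Write $P^*$ in stick-breaking form, with last fraction one. Consider the event on which:

- the first $N_1$ fractions and atoms of $P_j$ are within $n^{-3}$ of those of $P^*$;
- the normalized remainder of $P_j$ has first absolute moment at most $C$;
- $|\sigma_j-\sigma|\le n^{-2}$.

These requirements are independent, and the event has prior probability at least $\exp(-CN_1U^2)$. On it, $\mathbf W_1(P_j,P^*)\le n^{-2}$, so the mean of $P_j$ is $O(n^{-2})$. If the event occurs for every type, then $|\psi_F-\psi_{F^0}|\le1/n$ on $\mathbb B(T_n)$. The normalizing constant in (3) is thus at least $e^{-\Xi}$, where $\Xi=(\log n)^\lambda$ and we may take $\lambda\ge2$.

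**Step 2: weak contraction.** By Step 1, the set where $\|\hat\psi-\psi_F\|_{\mathbb B(T_n)}^2>4\Xi/n$ has posterior mass at most $e^{-\Xi}$. Let $q=2\Xi\ge N$. The prior mean of $\int|x|^qdP_j$ is at most $(C\sqrt q)^q$, so this integral exceeds $(eC\sqrt q)^q$ with prior probability at most $e^{-q}$. The quasi-likelihood is at most one. Hence, with posterior probability at least $1-(J+1)e^{-\Xi}\ge1-1/n$,
$$\|\psi_F-\psi_{F^0}\|_{\mathbb B(T_n)}\lesssim_{\log}n^{-1/2}\quad\text{and}\quad\|X_k\|_N\le\ell\ \text{ under both }F\text{ and }F^0,$$
where $\ell\ge\log n$ is a fixed power of $\log n$.

**Step 3: the conditional mean.** Fix such an $F$. It satisfies (7) with scale $1/\log n$, so frequencies outside $\mathbb B(T_n)$ contribute at most $1/n$ to each integral below. By Plancherel's theorem, the densities $q_F,q_{F^0}$ of $Y$ are at $L^2$ distance $\lesssim_{\log}n^{-1/2}$. Apply Cauchy–Schwarz on $\mathbb B(C\ell)$ and Markov's inequality outside it to obtain
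$$\int(1+|y|)\,|q_F-q_{F^0}|\,dy\le\delta:=n^{-1/2}(\log n)^\lambda .$$
Thus $|\psi_F-\psi_{F^0}|\le\delta$ and $|\Psi_F-\Psi_{F^0}|\le\delta$ everywhere.

Apply Lemma 3 with the input $(\psi_{F^0},\Psi_{F^0})$, once under $F$ and once under $F^0$. This gives
$$|\theta_F-\theta_{F^0}|\le C\delta^\kappa(H_F+H_{F^0}).$$
Lemma 2 and Fourier inversion yield $\|m_F-m_{F^0}\|_\infty+\|p_F-p_{F^0}\|_\infty\lesssim_{\log}n^{-\kappa/2}$. Lemma 5 completes the proof. ∎

In the last two proofs we describe a pattern by the vector of linear forms $(v_1,\dots,v_L)=V_Dt$.

**Proof of Theorem 5.** We compute the indices. The rates then follow from Theorems 2 and 3, since rescaling the shocks changes $\Gamma_F$.

*Nonstationary model.* Each group is a single factor. If $Z=Y_j$, then $\epsilon_j$ is the only permanent shock that belongs to a group. Summing the rows of $AD_0[\mu]=0$ cancels the transitory shocks and gives $\mu_{\epsilon_j}=0$. So $\{D_0\}$ is sufficient and $\kappa=1$.

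Suppose $Z$ contains $Y_l$ and $Y_{l+1}$. Let $\mu$ equal $(1,-1,-1)$ on $(\epsilon_l,\eta_l,\epsilon_{l+1})$ and zero elsewhere, so that $AD_0[\mu]=0$. If a pattern has entries $d_1,d_2,d_3$ for these three factors, then $d_2(t_l-t_{l+1})=d_1t_l-d_3t_{l+1}$ identically. So the entries are equal, and $D[\mu]$ is $0$ or $D_0[\mu]$. No family is sufficient for $\epsilon_l$ or $\epsilon_{l+1}$, and $\kappa=0$.

*Stationary model.* Put $t_0=t_{L+1}=0$. The groups are the $\epsilon_l$, with frequencies $t_l$, and the $\eta_l$, with frequencies $t_l-t_{l+1}$. Write $x_l$ and $y_l$ for the corresponding coordinates of $\mu$.

Consider the graph formed by the cycle $0,t_1,\dots,t_L,0$ and its negative, joined at $0$. Patterns are exactly the walks $0,v_1,\dots,v_L,0$ on this graph, with pauses allowed. The cost of a walk adds the weights of its nonzero vertices and its edges, with multiplicity. The base pattern imposes $x_l+y_l-y_{l-1}=0$ for all $l$.

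For $l\le(L+1)/2$, let $O_l=(t_1,\dots,t_l,\dots,t_1,0,\dots,0)$. Row 2 for $O_1$ gives $y_0=0$. Row $l$ for $O_l$ gives $x_l+\bar y_{l-1}-y_{l-1}=0$. By induction, $\{D_0,O_1,\dots,O_j\}$ forces $x_j=0$, so it is sufficient when $j\le(L+1)/2$. Each member costs at most $2w(D_0)$. Reversing time and the sign of the transitory shocks leaves the model unchanged and covers the other $j$. Hence $\kappa\ge1/2$.

If $j=(L+1)/2$, both this family and its mirror image are sufficient. The costs of $O_j$ and its mirror image add to $2w(D_0)$, and $w(O_l)\le w(O_j)$ for $l\le j$. In one of the two families, no member therefore costs more than $w(D_0)$. So $\kappa=1$.

By symmetry, it remains to treat $j<(L+1)/2$. Since $L\ge4$, there is $l\ge1$ with $j\in\{l,l+1\}$ and $l+1<(L+1)/2$. Let $(x_l,y_l,x_{l+1})=(\mathrm i,-\mathrm i,-\mathrm i)$, with all other coordinates zero. Put weight one on $\eta_0$ and zero elsewhere, so that $w(D_0)=1$. A walk of cost below two uses the edges from $0$ to $\pm t_1$ at most once in total.

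If it does not use them, it reaches only vertices $\pm t_k$ with $k\ge(L+1)/2$, so $D[\mu]=0$. If it uses one of them once, it must go around a whole cycle, which takes all $L+1$ steps. It is then $\pm(t_1,\dots,t_L)$ or $\pm(t_L,\dots,t_1)$. Up to conjugation, these impose
$$x_k+y_k-y_{k-1}=0\qquad\text{or}\qquad x_k+\bar y_{k-1}-\bar y_k=0$$
for all $k$. Both hold for our purely imaginary $\mu$. Since $x_j\ne0$, every sufficient family contains a pattern of cost at least two. Hence $\kappa=1/2$. ∎

**Proof of Theorem 6.** (a) With distinct types, each group can be assigned only to its own factor. So $w(D)\le w(D_0)$ for all $D$, and $\kappa\in\{0,1\}$.

Let $Z=Y$ and take $D_0=I$. A pattern is a diagonal matrix that preserves the row space of $A$. Being symmetric, it also preserves $\ker A$. For real $\mu\in\ker A$ we get $AD[\mu]=AD^2\mu=0$ for every pattern. A sufficient family can therefore exist only if $b$ is orthogonal to $\ker A$.

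(b) A pattern has $v_l\in\{0,\pm t_1,\dots,\pm t_L\}$, with
$$\textstyle\sum_lv_l\in\{0,\pm\sum_jt_j\},\qquad\sum_llv_l\in\{0,\pm\sum_jjt_j\}.$$
If either sum is nonzero, every $t_j$ occurs exactly once, and the second sum forces $D=\pm D_0$. Otherwise the signs $c_l$ with which a given $t_j$ occurs satisfy $\sum c_l=\sum lc_l=0$. So $t_j$ occurs at least four times or not at all. For $L\ge4$, the pattern $(t_j,-t_j,-t_j,t_j,0,\dots,0)$ uses it exactly four times.

The patterns $\pm D_0$ impose $\mu_{\alpha_0}+j\mu_{\alpha_1}+\mu_{\epsilon_j}=0$ for all $j$. Any other pattern imposes exactly $\mu_{\epsilon_j}=0$ for the $t_j$ that occur in it. A family containing $D_0$ is thus sufficient if and only if its patterns other than $\pm D_0$ involve at least two different $t_j$.

For $L=3$ this is impossible. For $L\ge4$, the inner value in (2) is $\max(1,4w_{(2)})$, where $w_{(2)}$ is the second smallest weight of an error. The largest feasible $w_{(2)}$ is $1/(L-1)$. Hence $\kappa=\min\{1,(L-1)/4\}$.

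(c) There are two groups, $X_0$ and $\{\epsilon_1,\dots,\epsilon_p\}$, and $w(D_0)=w_{X_0}+pw_\epsilon$. The patterns are the pairs $(v_1,v_2)\in\{0,\pm t\}^2$. Those with $v_2=0$ impose at most $\mu_{X_0}+p\mu_\epsilon=0$. Those with $v_2\ne0$ impose $\mu_\epsilon=0$ and cost at least $qw_\epsilon$, with equality for $(0,t)$. The inner value in (2) is $\max(1,qw_\epsilon)$, and its maximum is $\max(1,q/p)$. ∎
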